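# GeoD Can Take Doubly Exponential Time: Worst-Case Rates for Geodesic Pose Graph Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove worst-case lower bounds on the convergence time of GeoD, the continuous-time consensus protocol for pose graph optimization of Cristofalo, Montijano and Schwager. For every noise level $\varepsilon\in(0,1]$ we construct arbitrarily large bounded-degree graphs with $n$ poses and pairwise consistent rotation measurements. From every initial estimate in a certain ball of inverse-polynomial radius, all residuals stay below $\sqrt\varepsilon$, yet the rotation cost stays $\Omega(\varepsilon)$ above its minimum for time $2^{2^{\Omega(\varepsilon n)}}$. Almost all of these trajectories do converge to a global minimum, at a rate $t^{-\alpha}$ with $\alpha=2^{-\Theta(\varepsilon n)}$. Under GeoD's basic, unsymmetrized translation law, suitable exact translation measurements then send every translation estimate to infinity. This refutes the translation convergence corollary for GeoD as stated. Conversely, on any connected graph with $m$ edges and pairwise consistent rotations, a rotation trajectory whose residuals stay bounded away from $\pi$ converges with $\alpha\ge 2^{-O(m^2)}$.

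## I. Introduction

In this paper, we ask whether the convergence guarantee for GeoD [1] can be given a useful rate. GeoD moves each rotation estimate along the sum of its geodesic residuals. Its main theorem asserts convergence to the set of equilibria when the measurements are pairwise consistent and the initial residuals are below $\pi/2$. The experiments in [1] converge quickly. For planar rotations there is a simple reason to expect this: while the residuals stay below $\pi$, the protocol is linear consensus, and it converges exponentially at the rate of the Laplacian's spectral gap.

We show that in three dimensions no polynomial or even exponential time bound follows from these hypotheses. This remains true for bounded degree, arbitrarily small fixed noise, and trajectories that end at a global minimum. The slow convergence also reaches the translations, because their centroid integrates the rotation error.

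The main tool is a pose graph whose global minimizers are exactly the positions of a mechanical hinge. We assemble hinges into a linkage that repeatedly squares the tangent of an angle, and we drive its last link with a twisted loop of poses. The force that reaches the first link is then doubly exponentially small.

These instances are specially built and their constants are large. We make no claim about random measurements.

Section II discusses earlier work and Section III states the results. Section IV constructs the hinge, Section V analyzes the linkage, and Section VI concludes. The supporting results are proved in the Appendix.

## II. Related Work

GeoD builds on an angle-axis estimator [2] and belongs to the family of Riemannian consensus methods [3], [4]. Most quantitative results concern favorable regimes. Wilson and Bindel [5] prove local convexity of the geodesic cost when the residuals are small relative to the algebraic connectivity. For chordal costs, bounds on the noise give local strong convexity [6] or global optimality [7].

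The negative results we know of concern where a trajectory goes. Spurious local minima occur even without noise [8], [9], and strong convexity does not make a geodesic ball invariant [10]. We know of no earlier superpolynomial lower bound on the time taken by geodesic rotation consensus.

The closest results lie outside pose estimation. Du et al. [11] design a smooth function on which gradient descent needs exponential time. Repeated squaring is the standard source of polynomials with exponentially flat minima [12]. It also yields bar frameworks with exponential order of rigidity [13], [14], and computing with linkages goes back to Kempe [15]. In those settings one chooses the objective or starts with rigid bars. Here the objective is fixed, all edges have unit weight, and only the graph and its slightly noisy measurements can be chosen.

Our hinge proof borrows the stress form from rigidity theory [16] and a discrete version of the energy–area bound for maps to the sphere [17]. Our upper bound adapts Gabrielov's effective Łojasiewicz theory [18].

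## III. Problem Formulation and Result Overview

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ poses and $m$ edges. Rotation measurements are always *pairwise consistent*: $\tilde R_{ji}=\tilde R_{ij}^\top$. Let $d$ be the rotation-angle distance on $SO(3)$, and also its $\ell^2$ product on $SO(3)^n$. Define

$$\theta_{ij}=d(R_i^\top R_j,\tilde R_{ij}),\qquad V=\sum_{\{i,j\}\in\mathcal E}\theta_{ij}^2,\qquad \mathcal B_r=\{R:\max\theta_{ij}\le r\}.$$

The cost $V$ is the Lyapunov function of [1]. It is invariant under a common left rotation, which we call the *gauge*. The GeoD system is

$$\dot{\mathbf t}_i=\sum_{j\in\mathcal N_i}\big(\mathbf t_j-\mathbf t_i-R_i\tilde{\mathbf t}_{ij}\big),\tag{1a}$$

$$\dot R_i=R_i\sum_{j\in\mathcal N_i}\log\big(R_i^\top R_j\tilde R_{ij}^\top\big).\tag{1b}$$

Where all residuals are below $\pi$, the cost is analytic and (1b) reads $\dot R=-\frac12\nabla V$. Thus $\dot V=-2|\dot R|^2$. By Cauchy–Schwarz, a piece of trajectory of length $\ell$ on which $V$ drops by $\Delta$ takes time

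$$t\ge 2\ell^2/\Delta.\tag{2}$$

**Problem 1.** How slowly can (1) converge when the measurements are pairwise consistent and the residuals remain small?

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Constants in asymptotics as $t\to\infty$ may depend on the instance and the trajectory.

**Theorem 1 (Slow rotation estimates).** *There are an integer $k_0$ and a finite set $\mathcal A\subset SO(3)$ with the following property. Let $\varepsilon\in(0,1]$, let $k\ge k_0$ be an integer, and put $D=2^{k+1}$. There are a graph with $n=\Theta(k/\varepsilon)$ poses and degrees at most $C$, pairwise consistent measurements in $\mathcal A$, and configurations $R^0,R^*\in\mathcal B_\varepsilon$, such that $R^*$ globally minimizes $V$ and the solutions of (1b) with $d(R(0),R^0)\le n^{-C}$ behave as follows.*

*(a) Every solution stays in $\mathcal B_{\sqrt\varepsilon}$ for all time.*

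*(b) Every solution satisfies $V(R(t))\ge V(R^*)+c\varepsilon$ for $0\le t\le 2^{2^k}$.*

*(c) Almost every solution converges to a global minimizer, and $d(R(t),R(\infty))=\Theta(t^{-1/(D-2)})$.*

Either $R^0$ or $R^*$ can serve as the ground truth, and in both cases each measurement error is at most $\varepsilon$. Taking $k\approx2\log_2\log_2(1/\varepsilon)$ shows that noise $O(\log\log n/n)$ already permits superpolynomial time.

Corollary 1 of [1] asserts that the translations converge under two hypotheses. First, the rotation measurements are *minimally consistent*, meaning $\sum_i\sum_{j\in\mathcal N_i}\log\tilde R_{ij}=0$. Second, the offsets $\boldsymbol\delta_i=R_i\sum_{j\in\mathcal N_i}\tilde{\mathbf t}_{ij}$ converge to limits whose sum is zero.

**Theorem 2 (Divergent translation estimates).** *Express the instance of Theorem 1 in body frames in which $R_i^*=I$ for all $i$. There are exact translation measurements $\tilde{\mathbf t}_{ij}=\mathbf t_j^*-\mathbf t_i^*$ such that both hypotheses above hold along every solution in Theorem 1(c). Nevertheless, for any initial translations, (1a) gives*

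$$\|\mathbf t_i(t)\|=\Theta\big(t^{\,1-1/(D-2)}\big)\quad\text{for all }i.$$

Reference [1] also proposes a symmetrized translation law. That law fixes the centroid and is not affected by Theorem 2. Theorem 1 applies under either law.

**Theorem 3 (Upper bound).** *For any connected graph and pairwise consistent measurements, a solution of (1b) that stays in some $\mathcal B_r$ with $r<\pi$ converges, and $d(R(t),R(\infty))=O(t^{-\alpha})$ with $\alpha=2^{-Cm^2}$.*

We do not use the invariance of $\mathcal B_r$ asserted in [1].

## IV. Unit Quaternions and a Hinge on $SO(3)$

Identify $\mathbb R^3$, with basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, with the imaginary quaternions. The double cover $\rho:S^3\to SO(3)$ sends $\exp(\phi b/2)$ to the rotation $\mathrm{Rot}(b,\phi)$ about the unit vector $b$. We scale $S^3$ so that $\rho$ is a local isometry. Its diameter is then $2\pi$.

For an edge $e=(i,j)$, choose lifts $q_i,q_j,g_e$ of $R_i,R_j,\tilde R_{ij}$, and put

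$$c_e=\langle q_ig_e,q_j\rangle,\qquad f(u)=4\arccos^2u .$$

Then $V=\sum_ef(|c_e|)$. The *lifted cost* $\sum_ef(c_e)$ is at least $V$, with equality when all $c_e\ge0$. The function $f$ is decreasing and convex, since $f'(\cos\beta)=-8\beta/\sin\beta$.

We call a cost *clean* if its global minimizers form a manifold whose tangent space at each point is the kernel of the Hessian.

Let $N$ be even and write $\zeta^a=\exp(2\pi a\mathbf e_3/N)$. The graph $\mathcal H_N$ is a latitude–longitude grid. It has poles $P,Q$ and nodes $(s,l)$ for $0<s<N$ and $l\in\mathbb Z_N$. We use the conventions $q_{0,l}=q_P$ and $q_{N,l}=q_Q\zeta^l$. Its edges are:

- meridian edges from $(s,l)$ to $(s+1,l)$, for $0\le s<N$, with $g_e=1$;
- ring edges from $(s,l)$ to $(s,l+1)$, for $0<s<N$, with $g_e=\zeta^{s/N}$.

By the convention, the actual edge from $(N-1,l)$ to $Q$ carries the measurement $\zeta^{-l}$. Let $E$ be the equatorial node $(N/2,0)$.

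**Theorem 4 (Hinge).** *For all large even $N$, the cost $V$ of $\mathcal H_N$ is clean. Its global minimizers with $R_P=I$ form a circle, parametrized by $\phi\in\mathbb R/2\pi\mathbb Z$, on which*

$$R_Q=\mathrm{Rot}(\mathbf e_3,2\phi)\,\mathrm{Rot}(\mathbf e_1,\pi),\qquad R_E\mathbf e_3=-\mathrm{Rot}(\mathbf e_3,\phi)\,\mathbf e_2 .$$

*Each residual is constant on this circle and less than $\pi$.*

*Proof.* See Appendix A. ∎

Fix one such $N$. Changing the body frame of a node only changes the measurements on its edges, so Theorem 4 provides two parts.

**Rotor with axis $b$ and arm $a$.** Here $a,b$ are orthonormal. Choose $\Lambda\in SO(3)$ with $\Lambda\mathbf e_3=b$ and $\Lambda\mathbf e_2=-a$. Substitute $R_P=R_O\Lambda$ and $R_Q=R_A\Lambda\,\mathrm{Rot}(\mathbf e_1,\pi)$. The minimizers then satisfy

$$R_O^\top R_A=\mathrm{Rot}(b,2\phi),\qquad R_O^\top R_E\mathbf e_3=\mathrm{Rot}(b,\phi)\,a.\tag{3}$$

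**Hinge $R_iu=R_jv$.** Here $u,v$ are unit vectors. Choose rotations with $\Lambda\mathbf e_3=u$ and $\Lambda'\mathbf e_3=v$. Substitute $R_P=R_i\Lambda$ and $R_Q=R_j\Lambda'\,\mathrm{Rot}(\mathbf e_1,\pi)$. The minimizers then form a two-sheeted cover of $\{(R_i,R_j):R_iu=R_jv\}$.

## V. Analysis

### A. The Pose Graph

Let $(b_0,b_1,b_2)=(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ and $b_{j+3}=b_j$. The *linkage* has stages $j=0,\dots,k+1$. Stage $j$ contains a rotor with nodes $O_j,A_j,E_j$ and angle $\phi_j$. For $j\ge1$ it also contains an edge $O_{j-1}O_j$ with measurement $I$.

For $j\le k$, the rotor has axis $b_j$ and arm $(b_{j-1}-b_{j+1})/\sqrt2$. For $1\le j\le k$, the stage has a further node $B_j$ and two hinges,

$$R_{B_j}\mathbf e_1=R_{A_{j-1}}(b_{j-1}+b_{j+1})/\sqrt2,\qquad R_{B_j}\mathbf e_2=R_{E_j}\mathbf e_3 .$$

These can be satisfied exactly when their right sides are orthogonal, and they then determine $R_{B_j}$. When $R_{O_{j-1}}=R_{O_j}$, equation (3) shows that the inner product of the right sides is

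$$\cos\phi_j\sin^2\phi_{j-1}-\sin\phi_j\cos^2\phi_{j-1}.\tag{4}$$

Its zeros in $\phi_j$ are simple. They are $\phi_j\equiv\gamma(\phi_{j-1})\pmod\pi$, where $\gamma(\phi)=\arctan(\tan^2\phi)\in[0,\pi/2]$ is analytic on $\mathbb R$.

The last rotor has axis $b_k$ and arm $b_{k+1}$. Its stage has the single hinge $R_{E_{k+1}}\mathbf e_3=R_{A_k}b_{k+1}$, which imposes $\phi_{k+1}=2\phi_k$.

All parts can be minimized simultaneously. Modulo gauge, the global minimizers of the linkage therefore form a compact one-dimensional manifold with local parameter $\phi_0$. Let $V_{\rm link}$ be the minimum cost.

We remove the gauge with coordinates $x=(x_0,\dots,x_{k+1})$ in a product of copies of $S^3$. The block $x_j$ lists $\bar q_{O_j}q_i$ for the other nodes $i$ introduced in stage $j$, together with $\bar q_{O_{j-1}}q_{O_j}$ if $j\ge1$. One of these coordinates is the *output* $y=\bar q_{O_{k+1}}q_{A_{k+1}}$.

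Choose a minimizer with all $\phi_j=0$ and a lift $p^0$ of it with $y=-1$. Choose the signs of the $g_e$ so that all $c_e>0$ at $p^0$. Continuing in $\phi_0$ gives a closed curve $\Gamma$ through $p^0$. On $\Gamma$ each $c_e$ is constant, and

$$\tan\phi_k=(\tan\phi_0)^{2^k},\qquad\phi_k\in[0,\pi/2],\qquad y=-\exp(2\phi_kb_k).\tag{5}$$

Let $W_0\ge0$ be the lifted cost of the linkage minus $V_{\rm link}$. It vanishes on $\Gamma$.

Next we add two *springs*. These are edges from $O_{k+1}$ to $A_{k+1}$ with measurements $g_\pm=\exp(\pm\frac\pi6b_{k+1})$ and a small weight $\eta$. Put

$$U(y)=f(\langle g_+,y\rangle)+f(\langle g_-,y\rangle),\qquad W=W_0+\eta U .$$

On $\Gamma$ we have $U=2f(-\frac{\sqrt3}2\cos2\phi_k)$. This decreases from $U_{\max}=50\pi^2/9$ to $U_{\min}=2\pi^2/9$ as $\phi_k$ goes from $0$ to $\pi/2$. The two inner products agree on $\Gamma$ and $g_++g_-=\sqrt3$, so $\nabla U$ is tangent to the great circle traced by $y$. Writing $G=|\nabla U|$, we have on $\Gamma$, with absolute constants,

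$$G\asymp\sin2\phi_k,\qquad U_{\max}-U\asymp\sin^2\phi_k,\qquad U-U_{\min}\asymp\cos^2\phi_k.\tag{6}$$

We take $\eta$ to be a sufficiently small absolute constant with $1/\eta$ an integer.

Finally, let $M=\lceil16/\varepsilon\rceil$. Replace each linkage edge by a path of $M$ edges and each spring by a path of $M/\eta$ edges. The first edge of a path keeps the measurement, and the others get the identity. The result is $\mathcal G$. It is simple and unweighted, has bounded degree and $\Theta(k/\varepsilon)$ poses, and takes its measurements from a fixed finite set.

For a lifted configuration $z$ of $\mathcal G$ modulo gauge, define

$$F(z)=M\cdot(\text{lifted cost of }\mathcal G)-V_{\rm link}.$$

A path of $L$ edges between points at distance $\Theta$ costs at least $\Theta^2/L$. Hence $F(z)\ge W(x)$, where $x$ describes the original nodes. Equality holds when every path is an evenly spaced shortest geodesic. For $x$ near $\Gamma$, this defines an analytic map $z=\iota(x)$. Put $z^0=\iota(p^0)$, and let $R^0$ be a configuration that it represents.

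### B. Equilibria of the Rotation Estimate

Four lemmas describe the landscape. They are proved in Appendix B.

**Lemma 1.** *Let $p\in\Gamma$, let $T$ be a unit tangent of $\Gamma$ at $p$, and let $H$ be the Hessian of $W_0$ at $p$. Then $HT=0$, and $H(\nu,\nu)\ge c|\nu|^2$ for $\nu\perp T$. The $y$-component of $T$ satisfies $|T_y|\ge c\,G(p)$.*

**Lemma 2.** *There is an absolute $d_0>0$ such that the following holds for small $\eta$. Let $x$ be within $d_0$ of $\Gamma$, and let $p$ be a nearest point of $\Gamma$. Then*

$$W_0(x)\ge c\,d(x,p)^2,\qquad W(x)\ge\eta U(p)+c\,d(x,p)^2-C\eta^2G(p)^2.\tag{7}$$

*The point $x$ is critical for $W$ if and only if $x\in\Gamma$ and $\sin2\phi_0=0$.*

Let $\Omega$ be the connected component of $\{F\le56\eta\}$ containing $z^0$. Note that $F(z^0)=\eta U_{\max}<55\eta$.

**Lemma 3.** *On $\Omega$, we have $d(x,\Gamma)\le C\sqrt\eta$, all residuals are at most $\sqrt\varepsilon$, and $F=MV-V_{\rm link}$. The critical points of $F$ in $\Omega$ are the finitely many $\iota(p)$ with $p\in\Gamma$ and $\sin2\phi_0=0$. They lie in $\mathcal B_\varepsilon$, and those with $\cos\phi_0=0$ are global minimizers of $V$ on $SO(3)^n$.*

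**Lemma 4.** *Around each of these critical points there are analytic coordinates $(s,w)$, with the $s$-axis tangent to $\iota(\Gamma)$, in which*

$$F=\mathrm{const}+\sigma s^D+|w|^2.$$

*Here $\sigma=-1$ if $\sin\phi_0=0$, and $\sigma=+1$ if $\cos\phi_0=0$. Moreover, within distance $n^{-C}$ of $z^0$,*

$$|F(z)-F(z^0)|\le n^Cd(z,z^0)^2,\qquad F(z)-F(z^0)\le n^C|\nabla F(z)|^2.\tag{8}$$

We also use the center manifold theorem [19] in the following form. Suppose a smooth flow has an equilibrium with one simple zero eigenvalue and all other eigenvalues negative. Then there is a locally invariant $C^2$ curve tangent to the kernel. Every solution converging to the equilibrium differs by an exponentially decaying term from a solution on this curve. Those for which the latter solution is the equilibrium itself eventually lie on a hypersurface, the strong stable manifold.

*Proof of Theorem 1.* Let $R^*$ represent the critical point with $\phi_0=\pi/2$, in the gauge $R^*_{O_0}=I$. By Lemma 3 it is a global minimizer, and $R^0,R^*\in\mathcal B_\varepsilon$.

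(a) By (8), a ball of radius $n^{-C}$ about $z^0$ lies in $\Omega$. The set $\Omega$ is compact, and it is forward invariant because $F$ does not increase along the flow. Lemma 3 gives the claim.

(b) Consider first the initial phase, possibly empty or infinite, during which $F>F(z^0)$. While (8) applies, the identity $\dot F=-|\nabla F||\dot z|$ gives

$$\frac{d}{dt}\sqrt{F-F(z^0)}\le-n^{-C}|\dot z|.$$

The length traveled is therefore at most $n^Cd(z(0),z^0)$. If the initial radius is a sufficiently small power of $1/n$, the whole phase stays in the region where (8) holds. We may also assume that the angle $\psi=d(R_{O_0},R_{A_0})$, which vanishes at $z^0$, stays below $1/4$ during this phase.

Now take any $z\in\Omega$ with $\psi\le1/2$, and let $p\in\Gamma$ be nearest to its $x$-coordinates. At $p$, the rotation $\mathrm{Rot}(b_0,2\phi_0)$ has angle at most $1/2+C\sqrt\eta\le0.9$. Hence $|\tan\phi_0|\le1/2$. By (5), (6) and (7),

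$$F(z)\ge F(z^0)-C\,4^{-2^k}.\tag{9}$$

After the initial phase $F\le F(z^0)$, and the trajectory must travel at least $1/(4\sqrt2)$ before $\psi$ reaches $1/2$. By (2) and (9), this takes time at least $cM4^{2^k}$, which exceeds $2^{2^k}$ for $k\ge k_0$. Until then,

$$V-V(R^*)\ge\frac{\eta(U_{\max}-U_{\min})-C4^{-2^k}}M\ge c\varepsilon .$$

(c) The flow descends to a gradient flow on the gauge quotient. By LaSalle's principle, each trajectory in $\Omega$ converges there to one of the finitely many critical points.

In the coordinates of Lemma 4, the flow is $\mathsf g\,(\dot s,\dot w)=-(\sigma Ds^{D-1},2w)$, where $\mathsf g(s,w)$ is smooth and positive definite. A center manifold has the form $w=h(s)$ with $h(0)=h'(0)=0$. Substituting $\dot w=h'(s)\dot s$ in the first row gives

$$\dot s=-\sigma a\,s^{D-1}(1+O(s)),\qquad a>0.$$

If $\sigma=-1$, no nonzero solution of this equation tends to zero. The initial conditions that reach one of the strong stable manifolds form a null set. Every other trajectory therefore converges to a point with $\sigma=+1$, which is a global minimizer. Along it,

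$$s(t)\sim\pm\big(a(D-2)t\big)^{-1/(D-2)},\qquad w(t)=O(s(t)^2).\tag{10}$$

Its remaining length and its distance to the limit are both $\Theta(|s(t)|)$. The gradient is orthogonal to the gauge orbits, so lengths are the same in $SO(3)^n$. Hence $R(t)$ converges at the stated rate. ∎

### C. Divergence of the Coupled Translation Estimate

*Proof of Theorem 2.* The change of frames is $R_i'=R_iR_i^{*\top}$ and $\tilde R_{ij}'=R_i^*\tilde R_{ij}R_j^{*\top}$. It is an isometry that preserves $V$, so it preserves (1b). The new measurements are pairwise consistent and within $\varepsilon$ of $I$. Their logarithms cancel in pairs, so they are minimally consistent.

Since $\mathcal G$ is connected, we can choose $\mathbf t^*$ so that $\sum_{j\in\mathcal N_i}(\mathbf t_i^*-\mathbf t_j^*)$ equals $b_1$ at $A_0$, equals $-b_1$ at $O_0$, and vanishes elsewhere. Summing (1a) over all poses gives

$$\sum_i\dot{\mathbf t}_i=-\sum_i\boldsymbol\delta_i=(R'_{A_0}-R'_{O_0})b_1=R_{O_0}\big(R_{O_0}^\top R_{A_0}\mathrm{Rot}(b_0,\pi)-I\big)b_1 .$$

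At every minimizer in $\Omega$, we have $R_{O_0}^\top R_{A_0}=\mathrm{Rot}(b_0,\pi)$. The offsets therefore converge to limits with sum zero.

The $s$-axis is tangent to $\iota(\Gamma)$, on which $\phi_0$ is a local parameter. By (3) and (10), $R_{O_0}^\top R_{A_0}=\mathrm{Rot}(b_0,\pi+a's)+O(s^2)$ for some $a'\ne0$. Thus

$$\sum_i\dot{\mathbf t}_i=s(t)\big(a'R_{O_0}(\infty)\,b_2+o(1)\big).$$

Integrating (10) shows that the centroid has norm $\Theta(t^{1-1/(D-2)})$. The deviations from the centroid obey a stable linear system with bounded input, so they remain bounded. ∎

### D. An Upper Bound on the Rate

We use two published results.

The first is due to Łojasiewicz [20]. Near a zero of a real or complex analytic function $v$, we have $|v|=O(|\nabla v|^{1+\delta})$ for some $\delta>0$. Consequently, an analytic gradient trajectory that stays in a compact set converges.

The second is Gabrielov's multiplicity bound [18], also presented in [21]. Consider $K$ Pfaffian equations in $K$ complex unknowns, of degree at most $\beta$ over a common Pfaffian chain of order $h$ and degree $\alpha_0$. Let their coefficients depend analytically on $\tau$. Then the number of isolated solutions for $\tau\neq0$ that converge to a given point as $\tau\to0$ is at most

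$$2^{h(h-1)/2}\beta^K\big(h\alpha_0+K\beta\big)^h.\tag{11}$$

*Proof of Theorem 3.* The trajectory converges by [20]. Fix the gauge at one pose. Around the limit, use coordinates $x\in\mathbb R^{3n-3}$ given by $q_i\propto(1+x_i)q_i^\infty$. Then $\tan^2(\theta_e/2)=P_e(x)/Q_e(x)$, where the polynomials have degree at most four, $P_e\not\equiv0$ and $Q_e(0)\neq0$. Extend $v=V-V(R(\infty))$ holomorphically.

Let $Z$ be the closure of $\{(x,\xi,\tau):\nabla v(x)=\tau\xi,\ \tau\ne0\}$. It is an analytic set of pure dimension $3n-2$, with no component inside $\{\tau=0\}$. Fix a point $o=(0,\xi_0,0)\in Z$. For a generic affine map $\ell(x,\xi)\in\mathbb C^{3n-3}$ vanishing at $o$, the map $(\ell,\tau)$ is a branched covering near $o$. Let $\mu$ be its degree.

Choose a line $\ell=\tau u$ that, for small $\tau\ne0$, avoids the branch locus and the image of $Z\cap\{\prod_eP_e=0\}$. Each of the $\mu$ points above $(\tau u,\tau)$ extends to an isolated solution $(x,\xi,r,\lambda)$ of

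$$Q_er_e^2=P_e,\qquad \lambda_eQ_er_e=\frac{4\arctan r_e}{1+r_e^2}\qquad(e\in\mathcal E),$$

$$\sum_e\lambda_e(\nabla P_e-r_e^2\nabla Q_e)=\tau\xi,\qquad\ell(x,\xi)=\tau u .$$

Indeed, $r_e\ne0$, and the sum is then $\nabla v$. We choose $r_e$ near $\tan(\theta_e(\infty)/2)$. Since $\arctan(r)/r$ is analytic at zero, these solutions converge to a common point.

The functions $1/(1+r_e^2)$ and $\arctan r_e$ form a Pfaffian chain of order $2m$ and degree $3$. Applying (11) with $K\le8m$ and $\beta=6$ gives $\mu\le\mu_0:=2^{Cm^2}$.

Near $o$ on $Z$, the Łojasiewicz inequality gives $v=O(|\tau|^{1+\delta})$. The $i$-th elementary symmetric function of the values of $v$ on a fiber is holomorphic in $(\ell,\tau)$ and is $o(|\tau|^i)$. It is therefore divisible by $\tau^{i+1}$. Bounding the roots of a monic polynomial by its coefficients gives $v=O(|\tau|^{1+1/\mu})$.

Finitely many such neighborhoods cover $Z\cap\{x=0,\ \tau=0,\ |\xi|=1\}$. Taking $\tau=|\nabla v|$, we obtain $|v|^\vartheta=O(|\nabla v|)$ near the limit, with $\vartheta=\mu_0/(\mu_0+1)$.

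Integrating $\dot V=-\frac12|\nabla V|^2$ now gives $v=O(t^{-1/(2\vartheta-1)})$. Integrating $\dot V=-|\nabla V||\dot R|$ bounds the remaining length by $O(v^{1-\vartheta})=O(t^{-1/(\mu_0-1)})$. ∎

## VI. Conclusion

Pairwise consistency and small residuals do not give GeoD a useful worst-case rate. Trajectories that reach a global minimum can first spend doubly exponential time on a plateau. For trajectories whose residuals stay away from $\pi$, the worst-case exponent in the rate $t^{-\alpha}$ lies between $2^{-O(m^2)}$ and $2^{-\Omega(m)}$. We have not closed this gap.

For the translations, consistency in the limit is not enough. The integral of $\sum_i\boldsymbol\delta_i$ must converge, which the symmetrized law of [1] ensures by making that sum zero at all times.

## Appendix

### A. Proof of Theorem 4

The proof finds a candidate, shows that it minimizes the lifted cost, and then excludes competitors that exploit the sign ambiguity of quaternions.

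**Step 1: a symmetric candidate.** Consider

$$q_{s,l}=\cos\alpha_s+\sin\alpha_s\,\mathbf e_1\zeta^l,\qquad\alpha_0=0,\quad\alpha_N=\pi/2 .$$

A meridian edge has $c_e=\cos(\alpha_{s+1}-\alpha_s)$. With $a=s/N$, a ring edge has

$$c_e=\cos^2\alpha_s\cos\frac{2\pi a}N+\sin^2\alpha_s\cos\frac{2\pi(1-a)}N .$$

Let $q^*$ minimize the lifted cost over all real $\alpha_1,\dots,\alpha_{N-1}$. Replacing the sines and cosines of the $\alpha_s$ by their absolute values decreases no $c_e$, so we may take $\alpha_s\in[0,\pi/2]$.

For the trial profile $\alpha_s=\pi s/(2N)$, the lifted cost tends as $N\to\infty$ to

$$\pi^2+16\pi^2\int_0^1\Big(a^2\cos^2\frac{\pi a}2+(1-a)^2\sin^2\frac{\pi a}2\Big)da=\frac{19\pi^2}3-32<31 .$$

Thus $q^*$ costs less than $31$ for large $N$.

**Step 2: the lifted problem.** Let $c_e^*$ be the values at $q^*$, and put $w_e=-f'(c_e^*)>0$. By convexity of $f$, the lifted cost of any unit configuration $q$ exceeds that of $q^*$ by at least

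$$S(q)=\sum_{e=(i,j)}w_e\Big[\frac{c_e^*}2\big(|q_i|^2+|q_j|^2\big)-\langle q_ig_e,q_j\rangle\Big].$$

Regard $S$ as a quadratic form in arbitrary quaternions. Expand $q_{s,l}=\sum_\kappa u_{s,\kappa}\zeta^{\kappa l}$ over $-N/2<\kappa\le N/2$. Row $0$ has only the mode $\kappa=0$, and row $N$ has only the mode $\kappa=1$.

By Parseval's identity, $S=N\sum_\kappa S_\kappa(u_{\cdot,\kappa})$. Each $S_\kappa$ is given by a real symmetric tridiagonal matrix with negative entries next to the diagonal. On the interior rows, the only dependence on $\kappa$ is the diagonal term $-w_s\cos(2\pi(\kappa-s/N)/N)$, where $w_s$ is the ring weight.

At $q^*$, the derivative of $S$ under scaling any one row vanishes, by the definition of $S$. Its derivative in each interior $\alpha_s$ equals that of the lifted cost, so it vanishes too. Therefore $(\cos\alpha_s)_{s<N}$ is a null vector of $S_0$, and $(\sin\alpha_s)_{s>0}$ is a null vector of $S_1$.

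These vectors are nonnegative and nonzero. By Perron–Frobenius they are strictly positive, and $S_0,S_1$ are positive semidefinite with simple kernels. In particular all $c_e^*>0$. For $\kappa<0$, the matrix $S_\kappa$ dominates the interior block of $S_0$. For $\kappa>1$, it dominates the interior block of $S_1$. Both blocks are positive definite. Hence $S\ge0$, and its kernel consists of

$$q_{s,l}=u\cos\alpha_s+v\sin\alpha_s\,\zeta^l,\qquad u,v\in\mathbb H .$$

Such a configuration has unit entries exactly when

$$|u|=|v|=1,\qquad\langle u,v\rangle=\langle u,v\mathbf e_3\rangle=0.\tag{12}$$

Equivalently, $v=u\exp(\phi\mathbf e_3)\mathbf e_1$, so that $q=u\exp(\phi\mathbf e_3/2)\,q^*\exp(-\phi\mathbf e_3/2)$. All measurements commute with $\mathbf e_3$, so these configurations have $c_e=c_e^*$. They are therefore exactly the minimizers of the lifted cost.

A null vector of the Hessian of the lifted cost must lie in $\ker S$ and satisfy the linearization of (12). These four equations are independent, so the vector is tangent to the set of minimizers. Thus the lifted cost is clean.

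The reflected profile $\pi/2-\alpha_{N-s}$ has the same cost and the same $u=1$, $v=\mathbf e_1$. It must coincide with $\alpha_s$, so $\alpha_{N/2}=\pi/4$. The formulas for $R_Q$ and $R_E\mathbf e_3$ follow.

**Step 3: signs.** It remains to show that, for large $N$, every configuration with $V\le31$ has a lift with all $c_e\ge0$. The minimizers of $V$ are then the images of those found in Step 2.

Take any lift, and write $\bar q_iq_j=\sigma_e\exp(r_e/2)g_e$ with $\sigma_e=\pm1$ and $|r_e|=\theta_e$. Add virtual ring edges in rows $0$ and $N$, with $g_e=\zeta^{s/N}$, $r_e=0$ and $\sigma_e=1$. There are then $N^2$ quadrilateral faces.

Multiply around a face $\square$ and move the measurements to the right. With $\Phi=4\pi/N^2$, this gives

$$\prod_{a=1}^4\exp(r_a/2)=\sigma_\square\exp(-\Phi\mathbf e_3/2),\qquad\sigma_\square=\prod_{e\in\square}\sigma_e.\tag{13}$$

Each $r_a$ is a vector $\pm r_e$ rotated about $\mathbf e_3$, with the sign given by the orientation of the edge.

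The faces tile a sphere, so they generate all cycles. If every $\sigma_\square=1$, we can change the signs of the $q_i$ to make every $\sigma_e=1$, as required. Suppose instead that some face $\square_0$ has sign $-1$. Write $V_\square=\sum_{e\in\square}\theta_e^2$. By (13), the residuals of $\square_0$ sum to at least $2\pi-\Phi$, so $V_{\square_0}\ge\pi^2-o(1)$.

Fix a small $\delta>0$, and call a face *bad* if one of its residuals exceeds $\delta$. There are at most $62/\delta^2$ bad faces, and they include every face of sign $-1$. On any other face, the Baker–Campbell–Hausdorff formula gives

$$\sum_ar_a+\frac12\sum_{a<b}r_a\times r_b=-\Phi\mathbf e_3+O(\delta V_\square).$$

Let $h_a$ be the projection of $r_a$ onto $\mathbf e_3^\perp$. Then $\sum_ah_a=O(V_\square)$. Also

$$\sum_{a<b}h_a\times h_b=h_1\times h_2+h_3\times h_4+(h_1+h_2)\times\sum_ah_a,$$

which has norm at most $(\frac12+C\delta)V_\square$. Taking $\mathbf e_3$-components yields

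$$\Phi\le\big(\tfrac14+C\delta\big)V_\square-\sum_{e\in\square}\pm\langle r_e,\mathbf e_3\rangle.\tag{14}$$

Let $d_\square$ be the grid distance to the nearest bad face, and use the logarithmic cutoff

$$\chi_\square=\min\Big\{1,\ \frac{2\log\max(d_\square,1)}{\log N}\Big\}.$$

There are $O_\delta(j)$ faces with $d_\square=j\ge1$. Hence $\chi=1$ outside $O_\delta(N)$ faces, and the sum of $(\chi_\square-\chi_{\square'})^2$ over adjacent faces is $O_\delta(1/\log N)$.

Multiply (14) by $\chi_\square$ and sum. Each real edge lies in two faces with opposite orientations, so the linear terms total $o(1)$ by Cauchy–Schwarz. The cutoff vanishes on $\square_0$ and its neighbors, so the edges of $\square_0$ contribute nothing. We obtain

$$4\pi\le2\big(\tfrac14+C\delta\big)(31-\pi^2)+o(1).$$

Since $(31-\pi^2)/2<10.6<4\pi$, this is false for small $\delta$ and large $N$. ∎

### B. Proofs of Results from Section V-B

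*Proof of Lemma 1.* We have $HT=0$ because $\Gamma$ consists of minimizers.

For $j\ge1$, consider the cost of stage $j$ plus that of rotor $j-1$. Its minimizers form a compact one-dimensional manifold with local parameter $\phi_{j-1}$. Put $\xi_j=dx_j/d\phi_{j-1}$ along it, and put $\xi_0=dx_0/d\phi_0$.

This cost is clean. Indeed, a null vector of its Hessian is null for each part. By Theorem 4, it is tangent to the minimizers of both rotors and of the hinges, and it keeps $O_j$ aligned with $O_{j-1}$. Because the zeros of (4) are simple, the variation of $\phi_{j-1}$ determines all the others. For $j=k+1$, the linearized relation $\phi_{k+1}=2\phi_k$ does the same.

Only finitely many such costs occur. By compactness, their positive Hessian eigenvalues are at least $c$, and $|\xi_j|\le C$.

Let $\nu=(\nu_j)$ be a tangent vector. Project its rotor-$j$ part orthogonally onto that rotor's direction $\partial/\partial\phi_j$, and call the coefficient $\beta_j$. The bounded linear map $\nu\mapsto\nu_j-\beta_{j-1}\xi_j$ vanishes on the kernel just described. Summing over the stages gives

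$$|\nu_0-\beta_0\xi_0|^2+\sum_{j=1}^{k+1}|\nu_j-\beta_{j-1}\xi_j|^2\le C\,H(\nu,\nu).\tag{15}$$

In particular, the errors $\delta_j=\beta_j-\gamma'(\phi_{j-1})\beta_{j-1}$, for $1\le j\le k$, satisfy $\sum\delta_j^2\le CH(\nu,\nu)$.

Put $v_j=2^j\big|\log|\tan\phi_0|\big|\in[0,\infty]$. Then $|\gamma'(\phi_j)|=2\cosh v_j/\cosh2v_j$. This is at least $1.4$ when $v_j\le\frac12$, and at most $0.9$ when $v_j\ge1$.

Let $J$ be the first index with $v_J>\frac12$, or $J=k$ if there is none up to $k$. The coefficient $\beta_J$ of $T$ is nonzero. Subtracting a multiple of $T$ from $\nu$ leaves $H(\nu,\nu)$ unchanged, so we may arrange $\beta_J=0$. Solving the recurrence backward and forward from $J$ gives

$$|\beta_j|\le2\sum_i0.9^{|i-j|}|\delta_i| .$$

Thus $\sum\beta_j^2\le CH(\nu,\nu)$, and (15) gives $|\nu|^2\le CH(\nu,\nu)$. If the original vector was orthogonal to $T$, the subtraction did not shorten it. This proves the Hessian bound.

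The last claim is trivial when $\sin2\phi_0=0$. Otherwise, differentiating $\log|\tan\phi_j|=2^j\log|\tan\phi_0|$ shows that the coefficients of $T$ are $\beta_j=\lambda2^j\sin2\phi_j$ for some $\lambda$. Then $1=|T|\le C|\lambda|2^k$, and $|T_y|=4|\beta_k|\ge c\sin2\phi_k$. Now use (6). ∎

*Proof of Lemma 2.* Use normal coordinates at $p$, in which $x$ is a vector $\nu\perp T$. Each term of $W_0$ involves at most three quaternion coordinates, and each coordinate occurs in boundedly many terms. The terms come from a finite list and are smooth within an absolute distance of $\Gamma$. The second and third derivatives of $W_0$ and $U$ are therefore bounded by $C$ there, as multilinear forms in the $\ell^2$ norm. We also take $d_0$ small enough that all linkage edges keep $c_e>0$.

Taylor's theorem and Lemma 1 give

$$W_0\ge c|\nu|^2,\qquad U\ge U(p)-G|\nu|-C|\nu|^2,$$

where $G=G(p)$. Completing the square gives (7).

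At a critical point,

$$0=H\nu+O(|\nu|^2)+\eta\nabla U(p)+\eta\,O(|\nu|),$$

where the last two terms have only a $y$-component. Pairing with $\nu$ gives $|\nu|\le C\eta G$. Now pair with $T$. Since $\nabla U(p)$ is parallel to $T_y$,

$$\eta G|T_y|\le C|\nu|^2+C\eta|\nu||T_y|\le C\eta^2G|T_y|.$$

The last step uses $G\le C|T_y|$. For small $\eta$ this forces $G|T_y|=0$, so $G=0$ and $\nu=0$.

Conversely, points of $\Gamma$ with $G=0$ are critical. By (5) and (6), they are the points with $\sin2\phi_0=0$. ∎

*Proof of Lemma 3.* On $\Omega$ we have $W_0\le F\le56\eta$. For small $\eta$, (7) prevents $d(x,\Gamma)$ from equaling $d_0$. Connectedness and (7) then give $d(x,\Gamma)\le C\sqrt\eta$.

For a linkage path, $M$ times its lifted cost is at most $f(c_e)+F-W\le\pi^2+56\eta\le16$. For a spring path, it is at most $F\le16$. Every edge thus has lifted residual at most $4/\sqrt M\le\sqrt\varepsilon$. In particular, the lifted cost equals $V$.

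At a critical point, each path is an evenly spaced geodesic of $S^3$. A linkage path has length at most $4<2\pi$, so it is a shortest geodesic.

Let $\ell_\pm$ be the lengths of the spring paths, and let $\Theta_\pm$ be the distances from $g_\pm$ to $y$. These distances agree on $\Gamma$, so $|\Theta_+-\Theta_-|\le C\sqrt\eta$. A geodesic that is not shortest has length at least $4\pi-\Theta_\pm$. If either spring path were not shortest, then $\ell_++\ell_-\ge4\pi-C\sqrt\eta$, and

$$F\ge\eta(\ell_+^2+\ell_-^2)\ge\eta(8\pi^2-C\sqrt\eta)>56\eta .$$

So every critical point is $\iota(x)$ with $x$ critical for $W$, and Lemma 2 identifies these points. Conversely, they are critical for $F$, and $\iota(\Gamma)\subset\Omega$. Their residuals are at most $\pi/M\le\varepsilon$.

Finally, take any $R\in SO(3)^n$ and put $Y=R_{O_{k+1}}^\top R_{A_{k+1}}$. The path bound, applied in $SO(3)$, gives

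$$MV(R)\ge V_{\rm link}+\eta\sum_\pm d(Y,\rho(g_\pm))^2\ge V_{\rm link}+\frac\eta2\Big(\frac{2\pi}3\Big)^2=V_{\rm link}+\eta U_{\min}.$$

Equality holds at the critical points with $\cos\phi_0=0$. ∎

*Proof of Lemma 4.* Let $p\in\Gamma$ be critical. There $\gamma'(\phi_0)=0$, so $T_y=0$. By Lemma 1, the Hessian of $W$ annihilates $T$ and is at least $c$ on $T^\perp$. The analytic splitting lemma gives coordinates in which $W=W(p)+h(s)+|w|^2$, with the $s$-axis tangent to $\Gamma$.

For $p'\in\Gamma$ near $p$, (6) gives $|U(p')-U(p)|\asymp G(p')^2$ with absolute constants. By (5), both quantities have exact order $d(p',p)^D$.

If $\cos\phi_0=0$, then (7) with small $\eta$ gives $W(x)-W(p)\gtrsim d(x,p)^D$, so $h\gtrsim s^D$. Evaluating along $\Gamma$ gives $h\lesssim s^D$.

If $\sin\phi_0=0$, then (7) gives $W(p)-W(x)\lesssim d(x,p)^D$, so $-h\lesssim s^D$. Evaluating along $\Gamma$ gives $-h\gtrsim s^D$.

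In both cases an analytic change of $s$ makes $h=\sigma s^D$.

Next consider the interior nodes of a path with $L$ edges. Fix its endpoints, which are at distance $\Theta\le5\pi/3$, and put $\theta=\Theta/L$. In a parallel frame, the Hessian of the path cost is $2\sum(u_{a+1}-u_a)^2$ in the tangential direction. In each normal direction it is

$$\frac{\theta}{\sin(\theta/2)}\sum_{a=0}^{L-1}\Big[\cos\frac\theta2\,(u_a^2+u_{a+1}^2)-2u_au_{a+1}\Big],\qquad u_0=u_L=0,$$

with the prefactor read as $2$ when $\theta=0$. The least eigenvalue is at least $4(\cos\frac{5\pi}{6L}-\cos\frac\pi L)\ge c/L^2$. By the Morse lemma with parameters, the interior nodes add only further squares to $W$. This proves the normal form.

For (8), use $x$ together with the position of each interior node relative to the start of its path. Take normal coordinates at $z^0$ in this product of spheres. These coordinates distort the quotient metric by at most $n^C$. Near $z^0$, the first three derivatives of $F$ and $\iota$ are at most $n^C$. This gives the first inequality in (8).

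The Schur complement of the interior block in the Hessian of $F$ is the Hessian of $W$. The eigenvalue bounds above therefore show that, at $z^0$, the Hessian of $F$ is at least some $\lambda\ge n^{-C}$ on the orthogonal complement of its kernel. On a ball of radius $2r$, with $r\ge n^{-C}$, the function $F$ is then $\lambda/2$-strongly convex along every hyperplane orthogonal to that kernel.

For $|\phi_0|\le1/4$, the functions $\phi_j=\arctan(\tan^{2^j}\phi_0)$ have uniformly bounded first and second derivatives. So $\iota(\Gamma)$ has curvature at most $n^C$ near $z^0$, where it is tangent to the kernel.

After shrinking $r$ by a polynomial factor, the hyperplane through any $z$ with $|z|\le r$ meets $\iota(\Gamma)$ at a point $z'$ with $|z'|\le2r$. There $F(z')\le\eta U_{\max}=F(z^0)$. Strong convexity gives

$$F(z)-F(z^0)\le F(z)-F(z')\le|\nabla F(z)|^2/\lambda .\qquad∎$$

## References

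[1] E. Cristofalo, E. Montijano and M. Schwager, "GeoD: Consensus-based geodesic distributed pose graph optimization," arXiv:2010.00156, 2020.

[2] E. Cristofalo, E. Montijano and M. Schwager, "Consensus-based distributed 3D pose estimation with noisy relative measurements," *IEEE Conf. Decision and Control*, 2019.

[3] R. Tron, B. Afsari and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] R. Tron and R. Vidal, "Distributed 3-D localization of camera sensor networks from 2-D image measurements," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[5] K. Wilson and D. Bindel, "On the distribution of minima in intrinsic-metric rotation averaging," arXiv:2003.08310, 2020.

[6] L. Zhu, C. Li and A. M.-C. So, "Rotation group synchronization via quotient manifold," arXiv:2306.12730, 2023.

[7] S. Ding, R. Chen, M. Cao and Z. Yang, "Global optimality of pose graph optimization," arXiv:2610.14655, 2026.

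[8] J. Markdahl, "A geometric obstruction to almost global synchronization on Riemannian manifolds," arXiv:1808.00862, 2018.

[9] F. H. Kong, J. Zhao, L. Zhao and S. Huang, "Analysis of minima for geodesic and chordal cost for a minimal 2D pose-graph SLAM problem," arXiv:1911.05734, 2019.

[10] D. Wang and W. Ren, "Geodesic strong convexity does not imply forward invariance under gradient flow on SO(3): a certified counterexample," arXiv:2608.28976, 2026.

[11] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh, "Gradient descent can take exponential time to escape saddle points," *NeurIPS*, 2017.

[12] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[13] T. Tarnai, "Higher-order infinitesimal mechanisms," *Acta Tech. Acad. Sci. Hungar.*, vol. 102, 1989.

[14] S. J. Gortler, M. Holmes-Cerfon and L. Theran, "Higher order rigidity and energy," arXiv:2506.03108, 2025.

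[15] A. B. Kempe, "On a general method of describing plane curves of the nth degree by linkwork," *Proc. London Math. Soc.*, vol. 7, 1876.

[16] R. Connelly, "Rigidity and energy," *Invent. Math.*, vol. 66, 1982.

[17] A. A. Belavin and A. M. Polyakov, "Metastable states of two-dimensional isotropic ferromagnets," *JETP Lett.*, vol. 22, 1975.

[18] A. Gabrielov, "Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality," *Selecta Math.*, vol. 1, 1995.

[19] A. Vanderbauwhede, "Centre manifolds, normal forms and elementary bifurcations," *Dynamics Reported*, vol. 2, 1989.

[20] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[21] A. Gabrielov and N. Vorobjov, "Complexity of computations with Pfaffian and Noetherian functions," in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, 2004.
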